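\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tracking with Bandit Feedback:\\ How Shape and Variance Determine the Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimax dynamic regret of linear bandits on the unit ball of every norm on $\mathbb{R}^d$, when the mean loss takes $\Gamma$ successive values and the total variance over $T$ rounds is $\Lambda$. The answer is an explicit formula in the widths of the caps of the ball. It is tight for all $\Gamma\ge2$, $\Lambda$ and $T$, up to a factor polynomial in $d$ and $\log T$. For finitely many arms and constant $\Gamma$ and $\Lambda$, Wei, Hong and Lu showed that bandit feedback costs $\sqrt T$ while full information costs a constant. We show that this separation depends on the shape of the action set. The bandit rate is $T^{1/4}$ on a solid polytope, $T^{(2-p)/4}$ on the $L_p$ ball for $1\le p\le 2$, and $T^{1/7}$ on the convex hull of two discs. On the Euclidean ball, one observed number per round suffices for the full-information rate $\sqrt{\Gamma\Lambda}+\Gamma$.
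\end{abstract}

\section{Introduction}

A learner in a changing environment must find a good action, and must then keep checking that the action is still good. With full information the check is free. With bandit feedback it requires playing actions that look inferior, and this cost can remain large even when the losses are nearly deterministic.

Wei, Hong and Lu \cite{WHL} isolated this cost by introducing the total variance $\Lambda$ of the loss vectors. If the horizon $T$ consists of $\Gamma$ stationary periods, the full-information regret is of order $\sqrt{\Gamma\Lambda}+\Gamma$, while the multi-armed bandit regret is of order $\sqrt{\Gamma T}$ even for $\Lambda=0$. Their guiding question was how much of the dependence on $T$ can be transferred to $\Lambda$. In these two cases the answers are all of it and none of it.

Many decisions, such as allocations or control inputs, can be perturbed slightly, so the learner can check for a change without moving far. How much does the check cost then? Can it be as cheap as under full information? We answer these questions for every normed space.

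\paragraph{Related Works.}
For finitely many arms, regret of about $\sqrt{\Gamma T}$ is achievable \cite{ACFS,GM}, even without knowing $\Gamma$ \cite{AGO}. The same rate holds for linear bandits \cite{WL}, and \cite{LZZZ} obtains it with the optimal dependence on $d$ for $L_p$ balls, $1<p\le2$. These bounds do not improve when the variance is small. Variance-dependent bounds for drifting linear bandits appear in \cite{WXCLZ}, but they retain a $T^{2/3}$ term. For finitely many arms, \cite{Zhang} determines the rate for all budgets of variance and drift. Dynamic bounds that adapt to gradient variation are known with two observations per round \cite{YYZ}.

Against a fixed comparator, regret of about $\sqrt\Lambda+1$ is achievable on every convex body \cite{HK}. There the geometry affects only the dimension and logarithmic factors; see \cite{BCL,EPM}. Thus the exponents found below are invisible both when $\Gamma=1$ and when $\Lambda\approx T$.

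Our general upper bound uses the information-theoretic method of \cite{RVR} with minimax duality, as in \cite{BDKP}. Paying for non-stationarity by the entropy of a switching sequence is due to \cite{MR}, and trading regret against Hellinger distance is the idea of the decision-estimation coefficient \cite{FKQR}. Our lower bound hides a change in a poorly explored time window, as in \cite{GM,DGS,WHL}. What is new is the solution of this trade-off under a variance budget, for an arbitrary norm and arbitrary loss distributions.

\paragraph{Our Results.}
We define a geometric quantity $\Phi(\Gamma,\Lambda,T)$ in Section~\ref{sec:pre}, and prove that the minimax regret $\mathcal R^*$ satisfies
\[
\Omega(\Phi)\;\le\;\mathcal R^*\;\le\;\Oh\big(d^8\log^4(dT)\big)\,\Phi
\]
for every norm, with absolute constants (Theorems~\ref{thm:up} and~\ref{thm:low}). As in \cite{WHL}, the variance may be spread over time in any way and is not revealed to the learner.

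We then evaluate $\Phi$ (Theorem~\ref{thm:rates}). It has the full-information order $\sqrt{\Gamma\Lambda}+\Gamma$ exactly when caps widen no faster than the square root of their depth. This holds for $L_p$ balls with $2\le p<\infty$. For $1\le p\le2$ the rate is
\[
\Gamma^{1/2}\Lambda^{p/4}T^{(2-p)/4}+\Gamma,
\]
so a continuum of partial transfers from $T$ to $\Lambda$ occurs. Smoothness alone does not remove $T$: the convex hull of two discs has three regimes, with exponents $1/8$, $1/7$ and $1/6$. The last two come from changes that arrive in rare bursts and imitate the noise. Appendix~\ref{app:table} compares these rates with earlier ones.

The general upper bound is an existence result. For strongly convex norms we also give an explicit algorithm, which works for adversarial losses as well. Both results assume that $\Gamma$, $\Lambda$ and $T$ are known. We claim neither computational efficiency nor the optimal power of $d$.

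\section{Preliminaries}\label{sec:pre}

Let $\X$ be the unit ball of a norm $\|\cdot\|$ on $\mathbb R^d$, $d\ge2$, and let $\Lo$ be the unit ball of the dual norm $\|\cdot\|_*$. The loss vectors $\ell_1,\dots,\ell_T\in\Lo$ are independent, with laws fixed in advance. Their means $\mu_t$ satisfy
\[
1+\sum_{t=2}^T\mathbf 1_{\mu_t\ne\mu_{t-1}}\le\Gamma,\qquad \sum_{t=1}^T\E\|\ell_t-\mu_t\|_*^2\le\Lambda ,
\]
where $2\le\Gamma\le T$ and $0\le\Lambda\le T$. In round $t$ the learner plays $a_t\in\X$ and observes only $\ip{a_t}{\ell_t}$. The gap of an action $a$ under a mean $\theta$ is $\Delta_\theta(a)=\ip a\theta+\|\theta\|_*$. The regret is $\E\sum_t\Delta_{\mu_t}(a_t)$, and $\mathcal R^*$ is its minimax value. Hidden constants are absolute unless stated otherwise, and $L=\ln(100dT)$.

The actions with gap at most $c$ form a cap of $\X$. The largest effect that a change $u$ has on this cap is its width
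\[
W_\theta(u,c)=\max\{|\ip au|:\ a\in\X,\ \Delta_\theta(a)\le c\}.
\]

\begin{definition}
A \emph{trap} is a tuple $(\theta,u,q,c,h)$ with $\theta\in\Lo$, $\|u\|_*\le q\le1$ and $0<c\le h\le W_\theta(u,h)$. Its \emph{value} $F$ is the minimum of
\[
F_1=\sqrt{\frac{\Gamma Tch}{q}},\qquad F_2=\frac{\sqrt{\Gamma\Lambda ch}}{W_\theta(u,c)},\qquad F_3=\frac{\Lambda hq}{(1-q)\|u\|_*^2},
\]
where $F_3=\infty$ if $q=1$. We set $\Phi=\Gamma+\sup F$, with the supremum over all traps.
\end{definition}

A trap describes a change of the mean by $u$, delivered on a random fraction $q$ of the rounds. Missing the change costs about $h$ per round, and a probe for it costs $c$. The term $F_1$ reflects that a probe must hit one of those rounds, $F_2$ that its signal must exceed the noise, and $F_3$ that the bursts themselves use up variance.

Let $x$ be optimal for $\theta$. Shrinking an action $a$ towards $x$ until it enters the cap gives
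\begin{equation}\label{eq:cap}
|\ip{a-x}u|\le2W_\theta(u,c)\max\Big\{1,\frac{\Delta_\theta(a)}c\Big\},\qquad
|\ip au|\le3W_\theta(u,c)\max\Big\{1,\frac{\Delta_\theta(a)}c\Big\}.
\end{equation}
For a trap we write $s=W_\theta(u,c)$. By the definition and \eqref{eq:cap},
\begin{equation}\label{eq:trap}
h\le\|u\|_*\le q,\qquad c\le3s .
\end{equation}
Hence $F_1F_2\le3\Gamma\sqrt{\Lambda T}$. Also, the trap with $\theta=0$ and $\|u\|_*=q=c=h=1$ has value $\sqrt{\Gamma\Lambda}$. Therefore
\begin{equation}\label{eq:range}
\Gamma+\sqrt{\Gamma\Lambda}\le\Phi\le\Gamma+\sqrt{3\Gamma}\,(\Lambda T)^{1/4}.
\end{equation}

We use the following standard facts.

The squared Hellinger distance $\Hel^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is jointly convex. It is at most $\mathrm{KL}(P,Q)$, and at least $(\sqrt{P(A)}-\sqrt{Q(A)})^2$ for every event $A$.

Every compact subset of $\mathbb R^d$ contains a barycentric spanner: at most $d$ points that generate all its points with coefficients in $[-1,1]$ \cite{AK}.

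The modulus of smoothness is $\rho(\tau)=\sup_{\|x\|=\|y\|=1}\frac12(\|x+\tau y\|+\|x-\tau y\|)-1$. It is increasing, and for $0<\sigma\le\tau\le1$ it satisfies \cite[Section 1.e]{LT}
\begin{equation}\label{eq:rho}
\tau^2/3\le\rho(\tau)\le\tau,\qquad \rho(\tau)/\tau^2=\Oh\big(\rho(\sigma)/\sigma^2\big).
\end{equation}
We call the norm \emph{$\alpha$-strongly convex} if $\E\|b\|^2\ge\|\E b\|^2+\alpha\E\|b-\E b\|^2$ for every bounded random vector $b$. For $1<p\le2$, the $L_p$ norm is $(p-1)$-strongly convex \cite{BaCL} and has $\rho(\tau)=\Theta(\tau^p)$ \cite{LT}.

\section{Algorithms}

Subsection~\ref{sec:gen} proves the upper bound for every norm. Subsection~\ref{sec:exp} gives the explicit algorithm for strongly convex norms.

\subsection{General Norms}\label{sec:gen}

\begin{theorem}\label{thm:up}
For every norm, $\mathcal R^*\le\Oh(d^8L^4)\,\Phi$.
\end{theorem}

We may assume $\Lambda\ge1/T$, because $\mathcal R^*$ is monotone in $\Lambda$ and $\Phi\le3\Gamma$ at $\Lambda=1/T$. Let $R=\Phi/\Gamma$ and $\kappa=\Phi/\Lambda$ be the regret allowed per switch and per unit of variance. By \eqref{eq:range}, $R\ge1$ and $R\kappa\ge1$. Since no trap has value above $\Phi$, every trap satisfies at least one of
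\begin{equation}\label{eq:three}
ch\le qR\kappa\Lambda/T,\qquad ch\le R\kappa\,W_\theta(u,c)^2,\qquad hq\le\kappa(1-q)\|u\|_*^2 .
\end{equation}

Let $\delta=1/(100dT)$. The learner rounds its intended action $a$ to a finite $\delta/2$-net of $\X$, and rounds the observed loss to a multiple of $\delta/2$. The resulting observation $y(a,\ell)$ is within $\delta$ of $\ip a\ell$.

We measure the importance of a change from $\theta$ to $\mu$ by
\[
D(\theta,\mu)=\max_{a\in\X}\big\{|\ip a{\mu-\theta}|-\tfrac12\Delta_\theta(a)\big\}\in[0,2].
\]
Writing $\Delta_\mu(a)=\max_{b\in\X}\ip{a-b}\mu$ shows that
\begin{equation}\label{eq:gaps}
\tfrac12\Delta_\theta(a)-2D(\theta,\mu)\le\Delta_\mu(a)\le\tfrac32\Delta_\theta(a)+2D(\theta,\mu).
\end{equation}
A distribution $p$ on $\X$ is an \emph{$\epsilon$-design for $\theta$} if, for every $c\ge\epsilon$, there is a set $B(c)$ of at most $d$ actions such that
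\[
p(a)\ge\frac{\epsilon}{4dc}\ \text{ and }\ \Delta_\theta(a)\le28c\ \text{ for } a\in B(c),\qquad
W_\theta(u,c)\le d\max_{a\in B(c)}|\ip au|\ \text{ for all }u .
\]
Our key lemma, proved in Appendix~\ref{app:two}, says that an important change either spends variance or is visible to such a design.

\begin{lemma}\label{lem:two}
Let $\sigma^2\ge\Lambda/T$ and $\epsilon\ge\kappa\sigma^2$. Let $\ell,\ell'\in\Lo$ be random vectors with means $\theta,\mu$, with $\E\|\ell-\theta\|_*^2\le\sigma^2$ and $\E\|\ell'-\mu\|_*^2=v$. Let $p$ be an $\epsilon$-design for $\theta$, and let $J$ be the average over $a\sim p$ of $\Hel^2$ between the laws of $y(a,\ell)$ and $y(a,\ell')$. If $D(\theta,\mu)\ge\epsilon/2$, then
\[
D(\theta,\mu)\le\Oh(d^7L^2)\,(\kappa v+RJ).
\]
\end{lemma}

Next we pass from two distributions to a posterior.

\begin{lemma}\label{lem:one}
Let $(\mu,\ell)$ be a random pair in $\Lo^2$, where $\mu$ takes finitely many values and $\E[\ell\mid\mu]=\mu$. Let $\bar v=\E\|\ell-\mu\|_*^2$. There is a finitely supported distribution $p$ such that, for an independent $a\sim p$,
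\[
\E\Delta_\mu(a)\le\Oh(d^7L^3)\,(\Phi/T+\kappa\bar v+RI),
\]
where $I$ is the mutual information between $\mu$ and $(a,y(a,\ell))$.
\end{lemma}

\begin{proof}
Let $\sigma^2=8\bar v+\Lambda/T$. Let $\epsilon$ be the smallest number of the form $2^i\kappa\sigma^2$, $i\ge0$, for which some $\theta_0\in\Lo$ has $\Pr[D(\theta_0,\mu)\le\epsilon]\ge1/2$. Note that $\epsilon\ge1/T$. For $j=0,1,\dots$, up to the first $j$ with $2^j\epsilon\ge2$, let $B_j$ be a spanner of $\{a:\Delta_{\theta_0}(a)\le2^{j+3}\epsilon\}$. Let $p$ choose level $j\ge1$ with probability $2^{-j-1}$ and level $0$ otherwise, and then a uniform element of $B_j$.

Suppose $D(\theta_0,\theta)\le\epsilon$. Given $c\ge\epsilon$, take the first $j$ with $2^j\epsilon\ge\min\{c,2\}$, so that $2^j\epsilon\le2c$. By \eqref{eq:gaps}, the cap $\{\Delta_\theta\le c\}$ lies in $\{\Delta_{\theta_0}\le2^{j+3}\epsilon\}$. Also $\Delta_\theta\le14\cdot2^i\epsilon$ on every $B_i$. Thus $p$ is an $\epsilon$-design for $\theta$, and $\E\Delta_\theta(a)=\Oh(L\epsilon)$.

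Let $J(\theta,\mu)$ be the quantity of Lemma~\ref{lem:two} for the conditional laws of $\ell$ given the two means. If $\theta$ is an independent copy of $\mu$, the triangle inequality through the marginal law of the observation gives $\E J(\theta,\mu)\le4I$. By Markov's inequality we can therefore fix a value $\theta$ with $D(\theta_0,\theta)\le\epsilon$, with conditional variance at most $8\bar v$, and with $\E_\mu J(\theta,\mu)\le32I$. Lemma~\ref{lem:two} gives
\[
X:=\E\big[D(\theta,\mu)\mathbf 1_{D(\theta,\mu)>\epsilon/2}\big]\le\Oh(d^7L^2)(\kappa\bar v+RI).
\]
If $\epsilon>\kappa\sigma^2$, minimality of $\epsilon$ implies $\Pr[D(\theta,\mu)>\epsilon/2]>1/2$, so $\epsilon\le4X$. By \eqref{eq:gaps},
$\E\Delta_\mu(a)\le\Oh(L\epsilon)+2X\le\Oh(L)(\kappa\sigma^2+X)$. Finally, $\kappa\sigma^2=8\kappa\bar v+\Phi/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
After rounding there are finitely many deterministic policies. By the minimax theorem, it suffices to bound the Bayesian regret for every finitely supported prior on admissible environments.

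Round each $\mu_t$ to a point $\bar\mu_t$ of a $1/T$-net of $\Lo$ of size at most $(3T)^d$, by a fixed rule. The sequence $(\bar\mu_t)$ has at most $\Gamma$ constant pieces, so its entropy is $\Oh(\Gamma dL)$.

Condition on the history before round $t$, and put $\mu_t'=\E[\ell_t\mid\bar\mu_t]$. Given the environment, $\ell_t$ is independent of that history. Hence $\mu_t'=\E[\mu_t\mid\bar\mu_t]$ and $\|\mu'_t-\mu_t\|_*\le2/T$. Play the distribution that Lemma~\ref{lem:one} provides for $(\mu_t',\ell_t)$, and denote its two quantities by $\bar v_t$ and $I_t$.

We have $\sum_t\E\bar v_t\le2\Lambda+8/T\le10\Lambda$. Given the history, $\mu_t'$ is a function of $\bar\mu_t$, so data processing and the chain rule give $\sum_t\E I_t=\Oh(\Gamma dL)$. Rounding the actions and the means adds $\Oh(1)$ to the regret. The total is
$\Oh(d^7L^3)(\Phi+\kappa\Lambda+R\Gamma dL)=\Oh(d^8L^4)\Phi$.
\end{proof}

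\subsection{An Explicit Algorithm for Strongly Convex Norms}\label{sec:exp}

Algorithm~\ref{alg} runs exponential weights with fixed share \cite{HW} and an optimistic prediction $m$ of the loss \cite{Chiang,RS}. As in \cite{BCL}, it explores using the room between its mean action and the boundary. Here that room is spent on small perturbations, which are cheap when $\rho$ is small.

The algorithm uses $1/T$-nets $\mathcal B\subset\X$ and $\mathcal M\subset\Lo$ of size at most $(3T)^d$, and an Auerbach basis, that is, biorthogonal vectors with $\|e_i\|=\|e_i^*\|_*=1$. Its parameters are
\[
\sigma=\max\Big\{\sqrt{\tfrac\Lambda T},\tfrac1T\Big\},\quad
\beta=\max\Big\{1,\sup_{\sigma\le\tau\le1}\tfrac{\rho(\tau)}{\tau^2}\Big\},\quad
\gamma=\min\Big\{1,\sqrt{\tfrac{\Gamma}{T\rho(\sigma)}}\Big\},\quad
\eta=\tfrac{\gamma}{192d^2}.
\]

\begin{algorithm}[ht]
\caption{Optimistic fixed share with local probes}\label{alg}
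\begin{algorithmic}
\STATE \textbf{Initialization:} Let $w$ and $\nu$ be uniform on $\mathcal B$ and $\mathcal M$.
\FOR{$t=1,\dots,T$}
\STATE Let $x=\E_wb$ and $v=\E_w\|b-x\|^2$. Write $x=\|x\|\hat x$ with $\|\hat x\|=1$.
\STATE Set $\chi=\max\{\gamma\sigma^2,\alpha v/\beta\}$, $\omega=\max\{\gamma,\chi\}$, $\tau=\sqrt{\chi/\omega}$ and $B=\omega/\gamma$.
\STATE For $i\le d$ and $j=\pm1$, set $z_{ij}=\hat x+j\tau e_i/2$ and $p_{ij}=\omega\|z_{ij}\|/(16d)$.
\STATE Draw $m\sim\nu$. Let $w'(b)\propto w(b)e^{-\eta\ip bm}$ and $x'=\E_{w'}b$.
\STATE Play $2x'-x$ with probability $1/2$, and the probe $z_{ij}/\|z_{ij}\|$ with probability $p_{ij}$. Otherwise play $\lambda\hat x$, where $\lambda\in[-1,1]$ brings the expected action closest to $x'$.
\STATE If no probe was played, set $Z\equiv0$ and $C\equiv0$. If probe $(i,j)$ was played, set
\STATE \quad $y_{ij}(b)=j\ip{b-x}{e_i^*}\ip{z_{ij}}{\ell_t-m}/\tau$,
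\STATE \quad $Z(b)=y_{ij}(b)/p_{ij}$ if $|y_{ij}(b)|\le B$, and $Z(b)=-6dB/p_{ij}$ otherwise,
\STATE \quad $C(m')=\min\{1,\,v\ip{z_{ij}}{\ell_t-m'}^2/(\tau B)^2\}$ for $m'\in\mathcal M$.
\STATE Let $w^+\propto w'e^{-\eta Z}$ and $\nu^+\propto\nu e^{-C}$. Mix each with the uniform distribution, giving the latter weight $1/T$, to obtain the next $w$ and $\nu$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We prove the following guarantee in Appendix~\ref{app:alg}.

\begin{theorem}\label{thm:alg}
For an $\alpha$-strongly convex norm, the regret of Algorithm~\ref{alg} is at most
\[
\Oh\Big(\frac{d^4\ln T}{\alpha}\Big)\Big(\Gamma+\sqrt{\Gamma T\rho\big(\sqrt{\Lambda/T}\big)}\Big).
\]
The same bound holds for any fixed loss sequence, against any comparator that is constant on each of $\Gamma$ intervals, provided $\sum_t\|\ell_t-\mu_t\|_*^2\le\Lambda$ for some $\mu_t\in\Lo$ constant on those intervals.
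\end{theorem}

\section{Lower Bounds}

\begin{theorem}\label{thm:low}
For every norm, $\mathcal R^*\ge\Omega(\Phi)$.
\end{theorem}

A trap controls the signal at only one depth $c$, so a learner might do better with many shallower probes. The next lemma rules this out by tilting $\theta$ until the squared signal of every shallow probe is bounded by a multiple of its gap. Both lemmas below are proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:tilt}
Let $C_0=23040$. For every trap with $s\le h/4$ there are $\theta',u',f$ with $\|\theta'\|_*\le1/4$, $\|u'\|_*\le\|u\|_*/4$ and $\|f\|_*=1$, such that every $a\in\X$ satisfies:

(a) $\Delta_{\theta'+u'}(a)+\Delta_{\theta'-u'}(a)\ge h/16$;

(b) if $\Delta_{\theta'}(a)\le c/C_0$, then $\ip af\ge1/2$ and $\ip a{u'}^2\le C_0s^2\Delta_{\theta'}(a)/c$.
\end{lemma}

\begin{lemma}\label{lem:tv}
Run one algorithm in two environments. Suppose that the two laws of the observation at action $a$ in round $t$ have $\Hel^2\le e_t(a)$. If $\E\sum_te_t(a_t)\le1/512$ in the first environment, then the transcripts have total variation distance at most $1/4$.
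\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
With two arms and full information the regret is $\Omega(\Gamma+\sqrt{\Gamma\Lambda})$ \cite[Theorem 4.2]{WHL}. Fix $f_0$ with $\|f_0\|_*=1$, map arm losses $(l_1,l_2)$ to $(l_1-l_2)f_0/2$, and read an action $a$ as playing arm 1 with probability $(1+\ip a{f_0})/2$. This preserves the regret and both budgets, so $\mathcal R^*\ge\Omega(\Gamma+\sqrt{\Gamma\Lambda})$.

It remains to treat a trap of value $F\ge\max\{\Gamma/\zeta,4\sqrt{\Gamma\Lambda}\}$, where $\zeta\le1/2$ is a small absolute constant. From $F\le F_2$ we get $\Lambda>0$ and $s\le h/4$, so Lemma~\ref{lem:tilt} applies. From $F^2\le F_1^2\le\Gamma Th$ we get $F\le Th$. Put
\[
\sigma^2=\Lambda/T,\qquad r=\tfrac12\min\{1,\sigma/\sqrt q\},\qquad \iota=\max\{q,s^2/\sigma^2\}.
\]
Then $F\le\min\{F_1,F_2\}$ says that $\iota F^2\le\Gamma Tch$.

\emph{The distributions.} Let $S$ be Bernoulli with mean $q$, and let $Z$ be independent of $S$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. For $j\in\{0,1,-1\}$, let $\mathcal D_j$ be the law of
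\[
\theta'+S\,(rZf+ju'/q)\in\Lo .
\]
Its mean is $\theta'+ju'$, and its variance is at most $\sigma^2/2+j^2\|u\|_*^2(1-q)/(8q)$.

The square root of the density of $Z$ has a derivative of squared $L_2$ norm $\pi^2/4$. So shifting $Z$ by $z$ gives $\Hel^2\le3z^2$. By joint convexity, the observations at $a$ under $\mathcal D_0$ and $\mathcal D_{\pm1}$ satisfy
\begin{equation}\label{eq:info}
\Hel^2\le q\min\Big\{2,\frac{3\ip a{u'}^2}{q^2r^2\ip af^2}\Big\}\le\Oh(\iota)\,\frac{\Delta_{\theta'}(a)}c .
\end{equation}
For the last step, use the first term of the minimum when $\Delta_{\theta'}(a)>c/C_0$. Otherwise use Lemma~\ref{lem:tilt}(b) and $s^2/(qr^2)=4\max\{s^2/q,s^2/\sigma^2\}\le4\iota$, which holds because $s\le q$.

\emph{The environment.} Take $G=\lfloor\Gamma/2\rfloor$ intervals of length $n=\lfloor T/G\rfloor\ge T/\Gamma$. Let $k=\lceil\zeta F/(\Gamma h)\rceil$, so that $k\le2\zeta F/(\Gamma h)\le n$. Fix an algorithm. We choose the distributions one interval at a time.

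If using $\mathcal D_0$ throughout the current interval gives regret at least $F/\Gamma$ there, we do so. Otherwise, one of $\lfloor n/k\rfloor\ge n/(2k)$ disjoint windows of length $k$ has regret at most $2kF/T$ under $\mathcal D_0$. The expected sum of the bounds \eqref{eq:info} over this window is
\[
\Oh\Big(\frac{\iota kF}{cT}\Big)=\Oh\Big(\frac{\zeta\iota F^2}{\Gamma Tch}\Big)=\Oh(\zeta).
\]
Choose $\zeta$ so that this is at most $1/512$. Consider using $\mathcal D_0$ until the window, and then $\mathcal D_1$ or $\mathcal D_{-1}$ inside it. By Lemma~\ref{lem:tv} and the triangle inequality, the two transcripts up to the end of the window are within total variation $1/2$. By Lemma~\ref{lem:tilt}(a), the two regrets in the window sum to at least $kh/32$. We keep a sign $j$ with regret at least $kh/64\ge\zeta F/(64\Gamma)$, and use the deterministic loss $\theta'+ju'$ for the rest of the interval. Rounds after the last interval repeat the last mean without noise.

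The means have at most $2G\le\Gamma$ constant pieces. Since $F\le F_3$, the total variance is at most
\[
\frac\Lambda2+Gk\,\frac{\|u\|_*^2(1-q)}{8q}\le\frac\Lambda2+\frac{\zeta\Lambda}8\le\Lambda .
\]
The regret is at least $G\zeta F/(64\Gamma)=\Omega(F)$.
\end{proof}

\section{Rates for Particular Action Sets}

We now evaluate $\Phi$. The proof is in Appendix~\ref{app:rates}.

\begin{theorem}\label{thm:rates}
The following statements hold, with constants that may depend on the norm but not on $\Gamma$, $\Lambda$ or $T$.
\begin{enumerate}
\item[(a)] $\Phi=\Oh(\Gamma+\sqrt{\Gamma\Lambda})$ if and only if $W_\theta(u,h)=\Oh(\sqrt{h/c})\,W_\theta(u,c)$, uniformly over $\theta$, $u$ and $0<c\le h$. This holds for $L_p$ balls with $2\le p<\infty$.
\item[(b)] Always $\Phi\ge\Gamma+\sqrt{\Gamma T\rho(\sqrt{\Lambda/T})/8}$, and this is tight for strongly convex norms. In particular, $\Phi=\Theta(\Gamma+\Gamma^{1/2}\Lambda^{p/4}T^{(2-p)/4})$ for $L_p$ balls with $1<p\le2$.
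\item[(c)] If the norm is not differentiable at some nonzero point, as for every polytope, then $\Phi=\Theta(\Gamma+\Gamma^{1/2}(\Lambda T)^{1/4})$.
\item[(d)] For the stadium, the convex hull of the unit discs centered at $(\pm1,0)$,
\[
\Phi=\Theta\Big(\Gamma+(\Gamma^4\Lambda^3T)^{1/8}+\min\big\{(\Gamma^3\Lambda^3T)^{1/7},\,(\Gamma^3\Lambda^2T)^{1/6}\big\}\Big).
\]
No norm with $\rho(\tau)=\Oh(\tau^2)$ has a larger rate.
\end{enumerate}
\end{theorem}

\appendix

\section{Summary of Regret Rates}\label{app:table}

The table lists minimax rates, omitting logarithms and factors that depend only on the action set. For the last four rows, the best earlier upper bound in terms of $\Gamma$, $\Lambda$ and $T$ that we know of is $\sqrt{\Gamma T}$ \cite{WL,LZZZ}.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Feedback & Action set & Rate & Constant $\Gamma,\Lambda$ & Source\\
\midrule
Full & Finitely many arms & $\Gamma+\sqrt{\Gamma\Lambda}$ & $1$ & \cite{WHL}\\
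Bandit & Finitely many arms & $\sqrt{\Gamma T}$ & $T^{1/2}$ & \cite{ACFS,WHL}\\
\midrule
Bandit & Symmetric polytope & $\Gamma+\Gamma^{1/2}(\Lambda T)^{1/4}$ & $T^{1/4}$ & This paper\\
Bandit & $L_p$ ball, $1<p<2$ & $\Gamma+\Gamma^{1/2}\Lambda^{p/4}T^{(2-p)/4}$ & $T^{(2-p)/4}$ & This paper\\
Bandit & Stadium & Theorem~\ref{thm:rates}(d) & $T^{1/7}$ & This paper\\
Bandit & $L_p$ ball, $2\le p<\infty$ & $\Gamma+\sqrt{\Gamma\Lambda}$ & $1$ & This paper\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Lemma~\ref{lem:two}}\label{app:two}

Write $D=D(\theta,\mu)$ and $g=D/(3d)$. Since $\sigma\ge1/T$ and $\epsilon\ge1/T$, we have $\delta\le\min\{\sigma,g/16\}$ and $\ln(8/g)\le L$.

A maximizer $b$ in the definition of $D$ has $|\ip b{\mu-\theta}|\ge D\max\{1,\Delta_\theta(b)/(2D)\}$. By \eqref{eq:cap}, $W_\theta(\mu-\theta,2D)\ge D/3$. So some $a\in B(2D)$ satisfies
\[
|\ip a{\mu-\theta}|\ge g,\qquad \Delta_\theta(a)\le56D,\qquad p(a)\ge\epsilon/(8dD).
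\]
Choose the sign in $Y=\pm\ip a{\ell'-\theta}$ so that $\E Y\ge g$. Let $M=2^{13}d^3L\sigma^2/g$, and let $[\cdot]$ denote clipping to $[-M,M]$.

\paragraph{Case 1: $\E[Y]\ge g/2$ after clipping.}
Let $P$ and $Q$ be the laws of $y(a,\ell')$ and $y(a,\ell)$, and let $\psi(y)=[\pm(y-\ip a\theta)]$. Then
\[
\E_P\psi\ge g/2-\delta,\qquad \E_Q\psi\le\sigma^2/M+\delta\le g/8,\qquad \E_Q\psi^2\le4\sigma^2 .
\]
From $dP-dQ=(\sqrt{dP}-\sqrt{dQ})^2+2\sqrt{dQ}(\sqrt{dP}-\sqrt{dQ})$ and the Cauchy--Schwarz inequality,
\[
g/4\le\E_P\psi-\E_Q\psi\le M\Hel^2(P,Q)+4\sigma\Hel(P,Q).
\]
Hence $\Hel^2(P,Q)\ge g/(8M)$, and $J\ge\epsilon g/(64dDM)=\Omega(\kappa D/(d^6L))$. As $\kappa\ge1/R$, the lemma follows.

\paragraph{Case 2: the clipped mean is below $g/2$.}
Now the change is carried by large values, and we will detect those directly. We have $\int_M^\infty\Pr[Y\ge z]\,dz>g/2$ and $Y\le2$. The range $z<g/4$ contributes at most $g/4$. So there is $H\ge\max\{M,g/4\}$ with
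\[
\Pr[Y\ge H]\ge g/(4LH).
\]
Define a number $q$, a random vector $U$ and an event $A$ as follows.
\begin{itemize}
\item If $\Pr[Y\ge H/2]\ge1/2$, let $q=1$, $U=\ell'-\theta$ and $A=\{|\ip aU|\ge H/2\}$.
\item Otherwise, let $q=g/(8LH)$ and $U=\ell'-\ell''$, where $\ell''$ is an independent copy of $\ell'$. Let $A=\{|\ip aU|\ge H/2,\ \|U\|_*^2\le8v/q\}$.
\end{itemize}
In the second situation $\Pr[|\ip aU|\ge H/2]\ge q$ and $\E\|U\|_*^2\le4v$. So in both situations $\Pr[A]\ge q/2$, $\|U\|_*\le2$ and $qH\ge g/(8L)$. Set
\[
h=\frac g{32L},\qquad N=\frac{56D}h=\Theta(dL),\qquad c=\frac{64d^3R\kappa\sigma^2q}h,\qquad r=8\sigma\sqrt{d/q}.
\]
If $h\le2\kappa v$, we are done, because $D=96dLh$. Assume $h>2\kappa v$. We claim that on $A$,
\begin{equation}\label{eq:wide}
W_\theta(U,Nc)\ge2dr .
\end{equation}
If $c>h$, then $\Delta_\theta(a)\le Nc$, and \eqref{eq:wide} follows from $qH^2\ge Mg/(8L)=2^{10}d^3\sigma^2$.

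If $c\le h$, then $(\theta/N,\,qU/2,\,q,\,c,\,h)$ is a trap, because $\Delta_{\theta/N}(a)\le h$ and $|\ip a{qU/2}|\ge qH/4\ge h$. The first alternative in \eqref{eq:three} fails by the choice of $c$. The third is impossible for $q=1$, and for $q<1$ it would give $h\le2\kappa v$. So the second holds. It reads $64d^3\sigma^2q\le(q/2)^2W_\theta(U,Nc)^2$, which is \eqref{eq:wide}.

Let $c'=\max\{Nc,\epsilon\}$. On $A$, some action in $B(c')$ has $|\ip{\cdot}U|\ge2r$. Hence one fixed $a'\in B(c')$ has this property with probability at least $q/(2d)$. For either definition of $U$, this and Chebyshev's inequality give
\[
\Pr\big[|\ip{a'}{\ell'-\theta}|\ge r\big]\ge\frac q{4d},\qquad
\Pr\big[|\ip{a'}{\ell-\theta}|\ge r/2\big]\le\frac q{16d}.
\]
Since $\delta\le r/4$, the event $|y-\ip{a'}\theta|\ge3r/4$ shows that $\Hel^2\ge q/(16d)$ at $a'$. Therefore $J\ge\epsilon q/(64d^2c')$.

If $c'=\epsilon$, then $J\ge h/(64d^2)$, since $h\le qH/4\le q$. If $c'=Nc$, then $J\ge h/(2^{12}d^5NR)$, since $\epsilon\ge\kappa\sigma^2$. As $R\ge1$, both give $D=96dLh\le\Oh(d^7L^2)RJ$. \qed

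\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Fix the loss sequence. We first study one round, conditionally on the past and on $m$.

\paragraph{The action.}
Strong convexity gives $\alpha v\le1-\|x\|^2\le\min\{1,2(1-\|x\|)\}$. Thus $\omega\le1$, $\sigma\le\tau\le1$ and $B\ge1$. Also $w/2\le w'\le2w$, so $2x'-x\in\X$.

Each probe has $p_{ij}\ge\omega/(32d)$. Together the probes contribute $\omega\hat x/8$ to the expected action. Their total probability $P$ satisfies $P\le3\omega/16$ and $P\le\omega(1+\rho(\tau))/8\le(\omega+\beta\chi)/8$. The expected action minus $x'$ equals
\[
\big(\omega/8+(1/2-P)\lambda-\|x\|/2\big)\,\hat x .
\]
The coefficient is negative at $\lambda=-1$. At $\lambda=1$ it is at least $(1-\|x\|)/2-\beta\chi/8\ge-\beta\gamma\sigma^2$. Hence $\|\E a_t-x'\|\le\beta\gamma\sigma^2$.

\paragraph{The estimates.}
Let $g(b)=\ip{b-x}{\ell_t-m}$, so that $g(b)=\sum_{i,j}y_{ij}(b)$ and $|g(b)|\le4$. Let $k(b)=\sum_{i,j}\min\{1,y_{ij}(b)^2/B^2\}$. If all $|y_{ij}(b)|\le B$, then $\E Z(b)=g(b)$. Otherwise $k(b)\ge1$ and $-12d^2B\le\E Z(b)\le-4$. It follows that
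\[
0\le g(b)-\E Z(b)\le16d^2Bk(b),\qquad \eta|Z(b)|\le1,\qquad \eta\E Z(b)^2\le6dBk(b).
\]
By $w'\le2w$ and Jensen's inequality, $\E_{w'}k\le(64d/\omega)\E C(m)$.

\paragraph{The weights.}
Jensen's inequality gives $-\ln\E_we^{-\eta\ip bm}=\ln\E_{w'}e^{\eta\ip bm}\ge\eta\ip{x'}m$. Also $-\ln\E_{w'}e^{-\eta Z}\ge\eta\E_{w'}Z-\eta^2\E_{w'}Z^2$. Since $\E_{w'}g-g(b)=\ip{x'-b}{\ell_t-m}$, every $b\in\mathcal B$ satisfies
\begin{equation}\label{eq:step}
\ip{x'-b}{\ell_t}\le\frac1\eta\,\E\ln\frac{w^+(b)}{w(b)}+\frac{\Oh(d^3)}\gamma\,\E C(m).
\end{equation}
Now average over $m$ too. The probes and their probabilities do not depend on $m$, so $\E C(m)=\E\,\E_\nu C$. Since $0\le C\le1$, every fixed $m^*\in\mathcal M$ satisfies
\[
\tfrac12\E_\nu C\le C(m^*)+\ln\frac{\nu^+(m^*)}{\nu(m^*)},\qquad
\E C(m^*)\le\frac{\gamma^2v}{\chi}\|\ell_t-m^*\|_*^2\le\frac{\gamma^2\beta}\alpha\|\ell_t-m^*\|_*^2 .
\]
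Because of the uniform mixing, both logarithmic ratios sum to $\Oh(d\ln T)$ over any interval. On each of the $\Gamma$ intervals, take $b$ and $m^*$ within $1/T$ of the comparator and of $\mu_t$. Summing \eqref{eq:step} bounds the regret by
\[
\Oh\Big(\frac{\Gamma d^4\ln T}\gamma+\frac{d^3\gamma\beta}\alpha\Big(T\sigma^2+\sum_t\|\ell_t-\mu_t\|_*^2\Big)\Big).
\]
For random losses, take the expectation. The theorem follows from $\Lambda\le T\sigma^2$, $\beta\sigma^2=\Oh(\rho(\sigma))$, $T\rho(1/T)\le1$ and the choice of $\gamma$. \qed

\section{Proofs of Lemmas~\ref{lem:tilt} and~\ref{lem:tv}}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:tilt}}

We use the classical device of touching a function from below by a curved one. Let $x$ be optimal for $\theta$, and let $\xi(a)=\ip{a-x}u/(2s)$. By \eqref{eq:cap}, $|\xi(a)|\le\max\{1,\Delta_\theta(a)/c\}$ and $\|u\|_*\le6s/c$. Let $\phi(\xi)=(\sqrt{1+\xi^2}-1)/4$. This function is convex, with $|\phi'|\le1/4$ everywhere and $\phi''\ge1/45$ on $[-2,2]$.

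Let $\tilde x$ minimize $\Delta_\theta(a)-c\,\phi(\xi(a))$ over $\X$, and put $\tilde\xi=\xi(\tilde x)$. Comparison with $x$ gives $\Delta_\theta(\tilde x)\le\max\{c,\Delta_\theta(\tilde x)\}/4$. Thus $\Delta_\theta(\tilde x)\le c$, $|\tilde\xi|\le1$ and $|\ip{\tilde x}u|\le s$. Define
\[
\tilde\theta=\theta-\frac{c\,\phi'(\tilde\xi)}{2s}\,u,\qquad\text{so that }\|\tilde\theta\|_*\le2 .
\]
By the choice of $\tilde x$, every $a\in\X$ satisfies
\begin{equation}\label{eq:touch}
\ip{a-\tilde x}{\tilde\theta}\ge c\big(\phi(\xi(a))-\phi(\tilde\xi)-\phi'(\tilde\xi)(\xi(a)-\tilde\xi)\big)\ge\frac c{90}\min\{1,(\xi(a)-\tilde\xi)^2\}.
\end{equation}
So $\tilde x$ is optimal for $\tilde\theta$, and the left side is the gap $\tilde\Delta(a):=\Delta_{\tilde\theta}(a)$.

Take $b$ with $\Delta_\theta(b)\le h\le|\ip bu|$. Then $\tilde\Delta(b)\le h+c(|\xi(b)|+1)/4\le2h$. Also $|\xi(b)-\tilde\xi|\ge(h-s)/(2s)\ge1$, so \eqref{eq:touch} gives $\|\tilde\theta\|_*\ge c/180$. Set
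\[
f=-\tilde\theta/\|\tilde\theta\|_*,\qquad \tilde u=u-\ip{\tilde x}uf,\qquad \theta'=\tilde\theta/64,\qquad u'=\tilde u/8 .
\]
The norm bounds hold, $\ip{\tilde x}{\tilde u}=0$, and $|\ip b{\tilde u}|\ge3h/4$.

For (a), compare $a$ with $b$ under one of the means $\theta'\pm u'$, and with $\tilde x$ under the other. For the better choice of signs, the two gaps sum to at least $|\ip b{u'}|-\Delta_{\theta'}(b)\ge3h/32-h/32=h/16$.

For (b), the hypothesis says that $\tilde\Delta(a)\le c/360$. Hence $\ip af=1-\tilde\Delta(a)/\|\tilde\theta\|_*\ge1/2$. By \eqref{eq:touch}, $(\xi(a)-\tilde\xi)^2\le90\tilde\Delta(a)/c$. Finally,
\[
\ip a{\tilde u}=2s(\xi(a)-\tilde\xi)+\ip{\tilde x}u\,\tilde\Delta(a)/\|\tilde\theta\|_* .
\]
So $\ip a{\tilde u}^2\le900s^2\tilde\Delta(a)/c$, that is, $\ip a{u'}^2\le900s^2\Delta_{\theta'}(a)/c$. \qed

\subsection{Proof of Lemma~\ref{lem:tv}}

Stop the interaction just before the first observation at which the running sum of $e_t(a_t)$ would exceed $1/64$. We claim that with remaining budget $z$, the remaining stopped transcripts have affinity $\int\sqrt{dP\,dQ}\ge1-z/2$. This follows by backward induction, since $(1-e/2)(1-(z-e)/2)\ge1-z/2$ for $0\le e\le z$.

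The stopped transcripts are therefore within total variation $\sqrt{1/64}=1/8$. In the first environment, stopping occurs with probability at most $64/512=1/8$. So every event $A$ about the full transcript satisfies $P(A)\le P(A,\text{ no stop})+1/8\le Q(A)+1/4$. \qed

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}

By \eqref{eq:range} we may assume $\sigma:=\sqrt{\Lambda/T}>0$. A trap with $s>h/4$ has $F_2\le4\sqrt{\Gamma\Lambda}$, which is within all the claimed upper bounds. For those bounds we therefore assume $s\le h/4$. Then $\theta\ne0$. Let $x$ be optimal for $\theta$, and take $b$ with $\Delta_\theta(b)\le h\le|\ip bu|$. Replacing $b$ by one of $\pm b/\|b\|$, we may assume $\|b\|=1$.

We first show that
\begin{equation}\label{eq:smooth}
c<4\|\theta\|_*\,\rho(\tau),\qquad\text{where }\tau=2s/\|u\|_*\le1/2 .
\end{equation}
Take a unit vector $y$ with $\ip yu=\|u\|_*$. Let $n_\pm=\|x\pm\tau y\|\in[1/2,3/2]$ and $a_\pm=(x\pm\tau y)/n_\pm$. Then
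\[
n_+\Delta_\theta(a_+)+n_-\Delta_\theta(a_-)=\|\theta\|_*(n_++n_--2)\le2\|\theta\|_*\rho(\tau).
\]
If \eqref{eq:smooth} failed, both $a_\pm$ would have gap at most $c$. This would give $4s=n_+\ip{a_+}u-n_-\ip{a_-}u\le3s$, a contradiction.

\paragraph{Part (a).}
The condition on widths gives $s=\Omega(\sqrt{ch})$ for every trap, and hence $F_2=\Oh(\sqrt{\Gamma\Lambda})$. Conversely, fix $\theta$, $u\ne0$ and $c\le h$. Rescale $u$, and separately $(\theta,c,h)$, so that $\theta,u\in\Lo$ and $W_\theta(u,h)=h$. This does not affect the condition. Take $q=1$, $\Lambda=\Gamma=2$ and $T$ large. The value of the trap is $2\sqrt{c/h}\,W_\theta(u,h)/W_\theta(u,c)$, and it must be bounded.

Now let $2\le p<\infty$, and let $\mathsf B$ be the Bregman divergence of $G(z)=\|z\|_p^p/p$. By Taylor's formula, $\mathsf B(x+y,x)$ is comparable to $\sum_iy_i^2(|x_i|+|y_i|)^{p-2}$, with constants depending only on $p$. So there is $C_p\ge1$ such that $z=x+t(b-x)$ satisfies $\mathsf B(z,x)\le C_pt^2\mathsf B(b,x)$ for $t\in[0,1]$. Since $\theta=-\|\theta\|_*\nabla G(x)$ and $\|z\|-1\le(\|z\|^p-1)/p$,
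\[
\Delta_\theta(b)=\|\theta\|_*\mathsf B(b,x),\qquad \|z\|\,\Delta_\theta(z/\|z\|)\le\|\theta\|_*\mathsf B(z,x).
\]
Take $t=\frac14\sqrt{c/(C_ph)}$. Then $1/2\le\|z\|\le1$, and $z/\|z\|$ has gap at most $c$. Hence $th\le|\ip zu|+|\ip xu|\le2s$, which gives $F_2=\Oh(\sqrt{\Gamma\Lambda})$.

\paragraph{Part (b).}
For the lower bound, let $x_0,y_0$ attain $\rho(\sigma)$, and let $f_\pm\in\Lo$ be norming functionals of $x_0\pm\sigma y_0$. Put $f=(f_++f_-)/2$, $g=(f_+-f_-)/2$ and $E=\sigma\|g\|_*$. Then
\[
\ip af+|\ip ag|\le1\ \text{ on }\X,\qquad 1+\rho(\sigma)=\ip{x_0}f+\sigma\ip{y_0}g\le\|f\|_*+E .
\]
Thus $E\ge\rho(\sigma)$ and $\|f\|_*\ge1-E$. Take $\theta=-f/4$, $u=g/(2\|g\|_*)$, $q=1$, $c=E/4$ and $h=1/2$. This is a trap, since every action has gap at most $1/2$. An action with gap at most $c$ has $\ip af\ge1-2E$, and so $|\ip ag|\le2E$. Hence $s\le\sigma$ and $F\ge\sqrt{\Gamma T\rho(\sigma)/8}$.

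For the upper bound, apply strong convexity to the uniform distribution on $\{x,b\}$. It gives $\|(x+b)/2\|\le1-\alpha\|b-x\|^2/8$, so $h\ge\Delta_\theta(b)\ge\alpha\|\theta\|_*\|b-x\|^2/4$. Since $|\ip{b-x}u|\ge3h/4$, we get $\|\theta\|_*h\le8\|u\|_*^2/\alpha$. By \eqref{eq:smooth}, $ch\le32\|u\|_*^2\rho(\tau)/\alpha$. Using $\|u\|_*^2\le q$ and \eqref{eq:rho},
\[
F^2\le\Gamma Tch\min\Big\{\frac1q,\frac{\sigma^2}{s^2}\Big\}\le\frac{32}\alpha\,\Gamma T\rho(\tau)\min\Big\{1,\frac{4\sigma^2}{\tau^2}\Big\}=\Oh\Big(\frac{\Gamma T\rho(\sigma)}\alpha\Big).
\]

\paragraph{Part (c).}
At a unit vector $x_0$ where the norm is not differentiable, the convex function $t\mapsto\|x_0+ty\|+\|x_0-ty\|-2$ has a positive right derivative at $0$ for some unit $y$. So $\rho(\sigma)=\Omega(\sigma)$, and the lower bound of (b) matches \eqref{eq:range}.

\paragraph{Part (d).}
Suppose $\rho(t)=\Oh(t^2)$. This holds for the stadium, whose norm has a Lipschitz gradient outside any neighborhood of the origin. By \eqref{eq:trap} and \eqref{eq:smooth}, $s^2=\Omega(\max\{ch^2,c^2\})$. Hence $F_2^2=\Oh(\Gamma\Lambda\min\{1/h,h/c\})$, and in particular
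\[
F_2^4=\Oh\big((\Gamma\Lambda)^2/c\big),\qquad F_2^6=\Oh\big((\Gamma\Lambda)^3/(ch)\big).
\]
If $q\ge1/2$, then $F^8\le F_1^2F_2^6=\Oh(\Gamma^4\Lambda^3T)$. If $q<1/2$, then \eqref{eq:trap} gives $F_1^2\le\Gamma Tc$ and $F_3\le2\Lambda q/h$. So
\[
F^6\le F_1^2F_2^4=\Oh(\Gamma^3\Lambda^2T),\qquad F^7\le F_1^2F_3F_2^4=\Oh(\Gamma^3\Lambda^3T).
\]
This proves the upper bound.

For the stadium, $\|\ell\|_*=|\ell_1|+\|\ell\|_2$. Given $0<g\le1/8$, let
\[
n=(g,\sqrt{1-g^2}),\qquad \theta=-n/2,\qquad x=(1,0)+n,\qquad u=2g\,(x_2,-x_1).
\]
An action $a=(t,0)+z$, with $|t|\le1$ and $\|z\|_2\le1$, has $\Delta_\theta(a)\ge g(1-t)/2+\|z-n\|_2^2/4$. So actions with gap at most $g^2$ lie within Euclidean distance $4g$ of $x$. As $\ip xu=0$ and $\|u\|_2\le4g$, we get $W_\theta(u,g^2)\le16g^2$ and $\|u\|_*\le8g$. The action $x-(2,0)$ has gap $g$ and shows that $W_\theta(u,g)\ge g$. Thus $(\theta,u,q,g^2,g)$ is a trap for every $q\in[8g,1]$, with value
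\[
\Omega\Big(\min\Big\{\sqrt{\Gamma Tg^3/q},\ \sqrt{\Gamma\Lambda/g},\ \frac{\Lambda q}{(1-q)g}\Big\}\Big).
\]
Let $F_0$ be the second or third term of the claimed rate. By \eqref{eq:range} we may assume $F_0^2\ge8\Gamma\Lambda$, and we take $g=\Gamma\Lambda/F_0^2$. For the second term, take $q=1$. For the third, take $q=\min\{1,\,g\max\{8,F_0/\Lambda\}\}$. In each case all three entries of the minimum are $\Omega(F_0)$. \qed

\end{document}
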